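\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\omegab}{\boldsymbol{\omega}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{E}^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
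\newtheorem{remark}{Remark}

\title{\bfseries The Minimax Price of Random and Adaptive\\ Features in Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature distribution regression replaces each bag of $N$ instances by the averages of $D$ random Fourier features. A recent analysis under two-stage sampling takes $D$ of order $N$ and leaves open both nonlinear distribution kernels and data-dependent feature selection. We determine the minimax exponent of this representation, over all second-stage learners and all rules for selecting features from a candidate pool. The embedding kernel is Gaussian, the instances lie in a ball of arbitrary dimension, and the regression function is $\beta$-H\"older in maximum mean discrepancy on an $m$-dimensional family of distributions. If $\log D=(\log N)^{\theta+o(1)}$ with $0\le\theta\le1$, and $D\gg\log N/\log\log N$, the minimax risk from $n$ bags is
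\[
n^{-2\beta/(2\beta+(2-\theta)m)}+N^{-\beta/(2-\theta)}
\]
up to factors $N^{o(1)}$. Random features therefore divide the smoothness by exactly $2-\theta$ at both sampling levels. A polylogarithmic budget halves it, and a suitable budget $N^{o(1)}$ preserves it. With $D\ll\log N/\log\log N$, no polynomial rate is possible. No selection rule improves these exponents, even with a pool of size $\exp(N^{o(1)})$. For two-component mixtures, in contrast, the single feature of largest distribution variance attains the optimal exponent of the entire pool.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many prediction problems attach one response to a whole collection of observations, such as a diagnosis to the cells of a biopsy or a vote share to the residents of a district. Distribution regression views each collection, or bag, as a sample from a latent probability measure, and learns the map from that measure to the response \citep{poczos,szabo}. The usual representation of the measure is its kernel mean embedding. A common way to make the embedding affordable is to average $D$ random Fourier features over each bag \citep{rahimi,flaxman}. Everything that is learned afterwards must be learned from these $D$ numbers.

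\citet{wang} call this construction Random Feature Distribution Regression (RaDR). For ridge regression with a linear distribution kernel, they show that $D\asymp N$ features, where $N$ is the bag size, preserve the order of their risk bound for the exact kernel. They also propose an adaptive version, A-RaDR, which scores a pool of $M_0$ candidate features and keeps the best $D$. In their experiments, the most accurate random feature methods use a Gaussian distribution kernel, selection helps mainly at small budgets, and larger pools bring diminishing returns. They leave the theory of nonlinear distribution kernels, and of selection and pool size, as open problems.

Both problems are parts of one question: how much of the information in a bag survives in $D$ random Fourier averages? Perturbation bounds for a particular estimator cannot settle it, since they leave open what another learner could extract from the same averages. We answer the question in the minimax sense for the Gaussian embedding kernel, uniformly in the instance dimension. There are three contributions.

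\begin{enumerate}
\item In Section~\ref{sec:resolution}, we find the resolution of a random Fourier feature. If two distributions are at kernel distance $r$, then among $\exp\{(\log(1/r))^{\theta}\}$ features one finds a difference of size $r^{2-\theta+o(1)}$. The exponent is optimal and the estimate is dimension-free.

\item In Section~\ref{sec:risk}, we prove matching upper and lower bounds on the risk exponent as a function of the feature budget. The upper bound uses a Gaussian distribution kernel, and the lower bound holds for every learner. Table~\ref{tab:main} summarizes the result.

\item In Section~\ref{sec:adaptive}, we determine what a candidate pool can buy. On the full model class, no score changes the exponent. On two-component mixtures, the distribution variance score is optimal, and the pool size takes the place of the budget in the exponent.
\end{enumerate}

\begin{table}[h]
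\centering
\caption{The effect of $D$ random Fourier features on a $\beta$-H\"older problem with bags of size $N$.}\label{tab:main}
\vspace{6pt}
\begin{tabular}{ll}
\hline
Feature budget & Effective smoothness\\
\hline
$D=o(\log N/\log\log N)$ & $0$ (no polynomial rate)\\
$D\asymp(\log N)^{a}$, $a\ge1$ & $\beta/2$\\
$\log D\asymp(\log N)^{\theta}$, $0<\theta<1$ & $\beta/(2-\theta)$\\
$\log D\ge(\log N)^{1-o(1)}$ & $\beta$\\
\hline
\end{tabular}
\end{table}

\section{Problem Setup and State-of-the-Art}\label{sec:setup}

This section specifies the sampling model and the class of procedures, and then reviews the closest earlier results.

\subsection{Notation}

There are $n$ training bags, and every bag, including the test bag, contains $N$ instances in $\R^d$. The embedding kernel is $\exp(-\|\xb-\xb'\|^2/2)$, with spectral measure $\Lambda=\mathcal N(0,\Ib_d)$. A random feature is a pair $\eta=(\omegab,b)$ drawn from $\pi=\Lambda\otimes\mathrm{Unif}[0,2\pi]$. Its average under a distribution $\PP$ is
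\[
z_{\PP}(\eta)=\sqrt2\int\cos(\omegab^\top\xb+b)\,d\PP(\xb).
\]
The distance between two kernel mean embeddings is the maximum mean discrepancy, which satisfies
$\MMD(\PP,\QQ)^2=\E_{\eta\sim\pi}\{z_\PP(\eta)-z_\QQ(\eta)\}^2$.

We fix $R>0$, $A\ge1$, $m>0$ and $\beta\in(0,1]$. Constants $c,C>0$ may depend on these parameters, never on $d$, and may change between occurrences. Statements about risks concern sequences with
\begin{equation}\label{eq:regime}
N\to\infty,\qquad \log n\asymp\log N,\qquad \log M_0\le N^{o(1)}.
\end{equation}
A probability is \emph{negligible} if it is $O(N^{-j})$ for every fixed $j$, uniformly over the model class. We write $L=\log N/\log\log N$.

\subsection{Two-stage sampling and the model class}

Let $(\PP_i,y_i)$, $0\le i\le n$, be independent with law $\rho$, where index $0$ denotes the test pair. Given these pairs, the bags are independent, and bag $i$ consists of $N$ independent draws from $\PP_i$. The target is $f_\rho(\PP)=\E[y\mid\PP]$. The excess risk of a prediction $\widehat y$ is $\E\{\widehat y-f_\rho(\PP_0)\}^2$.

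\begin{assumption}\label{ass:bounded}
Almost surely $|y|\le1$ and $\PP\in\mathcal M$, where $\mathcal M$ is a set of distributions on $\{\xb\in\R^d:\|\xb\|\le R\}$.
\end{assumption}

\begin{assumption}\label{ass:dimension}
For every $\delta\in(0,1]$, the set $\mathcal M$ has a partition into at most $A\delta^{-m}$ measurable cells of $\MMD$-diameter at most $\delta$.
\end{assumption}

\begin{assumption}\label{ass:holder}
For all $\PP,\QQ\in\mathcal M$, $|f_\rho(\PP)-f_\rho(\QQ)|\le\MMD(\PP,\QQ)^\beta$.
\end{assumption}

Let $\mathcal P$ be the class of all such $\rho$, in all dimensions $d$. Combining a H\"older condition with an intrinsic dimension follows \citet{poczos}, who use the $L^1$ distance. Assumption~\ref{ass:holder} with $\beta=1$ holds on the unit ball of the RKHS of the linear distribution kernel, and on that of the Gaussian distribution kernel with unit bandwidth.

\subsection{Random feature procedures}

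\begin{definition}\label{def:procedure}
A procedure with budget $D$ and pool size $M_0\ge D$ has three steps.
\begin{enumerate}
\item Draw $\eta_1,\dots,\eta_{M_0}$ from $\pi$, independently of each other and of the data.
\item Choose $S\subseteq\{1,\dots,M_0\}$ with $|S|=D$, using the pool, the complete training bags and their responses in any way.
\item Form $\widehat\mub_{i,S}=D^{-1/2}(\widehat z_i(\eta_s))_{s\in S}$, where $\widehat z_i$ is the feature average over bag $i$. Predict by any function of the pool, $S$, the training responses and $\widehat\mub_{0,S},\dots,\widehat\mub_{n,S}$.
\end{enumerate}
Both rules may be randomized and may depend on $d,n,N$ and the class parameters. Let $\Risk(D,M_0)$ be the infimum over procedures of the worst-case excess risk on $\mathcal P$.
\end{definition}

The case $M_0=D$ is RaDR followed by an arbitrary learner. The general case contains A-RaDR with any score matrix. It also contains reweighting or resampling of a pool by kernel alignment or leverage scores \citep{sinha,li}, with weights computed from the retained features.

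\subsection{Earlier results on the feature budget}

\citet{szabo} and \citet{bachoc} study two-stage sampling with the exact embedding. For vector inputs, \citet{rudi} and \citet{li} give budgets that suffice for predictors linear in the features. The budget $D\asymp N$ of \citet{wang} also concerns linear predictors, under source and capacity conditions, which are not comparable with our assumptions. It rests on the additive kernel error, of order $D^{-1/2}$ up to logarithms, of \citet{sutherland}. An additive error of this size can certify a polynomial rate only when $D$ is polynomial.

For two point masses, logarithmically many features preserve the Gaussian kernel distance with small relative error \citep{chen,cheng}. We will see that this fails for general distributions. \citet{wieck} show that $2p+1$ features identify suitably regular $p$-parameter models, which is a statement about a fixed model. On the negative side, \citet{chwialkowski} and \citet{choi} exhibit distributions that a fixed number of Fourier features is likely to miss. We are not aware of an earlier result that identifies the optimal risk exponent for a growing budget and an unrestricted learner.

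\section{Minimax Risk of Random Feature Distribution Regression}\label{sec:main}

We first quantify how much of a discrepancy a single feature detects. We then define the estimator, state the risk theorem and identify the no-loss regime. All proofs are in Appendix~\ref{app}.

\subsection{The resolution of a random feature}\label{sec:resolution}

The root mean square of $z_\PP(\eta)-z_\QQ(\eta)$ equals $\MMD(\PP,\QQ)$, but it may be carried by rare frequencies. The first theorem limits how rare they can be.

\begin{theorem}\label{thm:resolution}
Fix $\theta\in[0,1)$ and $\eps\in(0,1)$. There is $r_0=r_0(R,\theta,\eps)>0$ with the following property. Let $0<r\le r_0$ and $\ell=\log(1/r)$. In every dimension, all distributions $\PP,\QQ$ on the ball of radius $R$ with $\MMD(\PP,\QQ)\ge r$ satisfy
\begin{align}
\pi\bigl\{|z_\PP-z_\QQ|\ge r^{2-\theta+\eps}\bigr\}&\ge2^{-7}\exp(-2\ell^{\theta}),\label{eq:tail}\\
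\pi\bigl\{|z_\PP-z_\QQ|<r^{2+\eps}\bigr\}&\le\ell^{-\eps/25}.\label{eq:smallball}
\end{align}
\end{theorem}

The exponent has a simple source. Two distributions on an interval can have characteristic functions that differ by about $(w/k)^k$ at frequency $w$. Under the Gaussian weight, the main contribution comes from $w\approx\sqrt k$, so their discrepancy is $r\approx k^{-k/2}$. However, $D$ Gaussian frequencies reach only $w\approx\sqrt{\log D}$. If $\log D=k^\theta$, the largest difference they record is about $k^{-k(1-\theta/2)}\approx r^{2-\theta}$. Theorem~\ref{thm:resolution} shows that no pair of distributions, in any dimension, is worse.

\subsection{An estimator with a Gaussian distribution kernel}

Let $S$ consist of the first $D$ candidates. For a bandwidth $h>0$, we use the regularized local average
\begin{equation}\label{eq:estimator}
\widehat y=\frac{\sum_{i=1}^n w_iy_i}{1+\sum_{i=1}^n w_i},
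\qquad
w_i=\exp\Bigl(-\frac{\|\widehat\mub_{i,S}-\widehat\mub_{0,S}\|^2}{2h^2}\Bigr).
\end{equation}
This is a Nadaraya--Watson estimator, as in \citet{poczos}, applied to random feature embeddings. It needs $nND$ feature evaluations for the training bags. Each prediction needs $ND$ more, and $O(nD)$ arithmetic operations.

\subsection{Risk analysis}\label{sec:risk}

For $\gamma\ge1$, define
\[
\psi_\gamma=n^{-2\beta/(2\beta+\gamma m)}+N^{-\beta/\gamma}.
\]
Thus $\psi_\gamma$ is obtained from $\psi_1$ by replacing $\beta$ with $\beta/\gamma$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] If $D/L\to\infty$ and $\log\log D/\log\log N\to\theta\in[0,1]$, then
\[
\Risk(D,M_0)=\psi_{2-\theta}\,N^{o(1)}.
\]
The upper bound is attained by \eqref{eq:estimator} without any data-dependent selection, using a fixed subset of the features when $\theta=1$.
\item[(b)] If $D/L\to0$, then $\Risk(D,M_0)=N^{-o(1)}$.
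\item[(c)] For learners that see the complete training and test bags, the minimax risk on $\mathcal P$ is $\psi_1N^{o(1)}$.
\end{enumerate}
\end{theorem}

The two terms in (a) arise differently. The second appears because sampling noise of size $N^{-1/2}$ in the test embedding hides discrepancies $r$ with $r^{2-\theta}\ll N^{-1/2}$. The first persists even when that noise is very small. Irrelevant differences of size $r^{2-\theta}$ between distributions can then mask relevant differences of size $r$, so the learner must estimate about $r^{-(2-\theta)m}$ values instead of $r^{-m}$.

\subsection{The no-loss regime}

\begin{corollary}\label{cor:noloss}
Under \eqref{eq:regime}, $\Risk(D,M_0)=\psi_1N^{o(1)}$ if and only if $\log D\ge(\log N)^{1-o(1)}$.
\end{corollary}

For example, $D=\lceil N^{1/\log\log N}\rceil$ suffices. The optimal exponent is then attained with $nN^{1+o(1)}$ feature evaluations, which is nearly linear in the number of instances. The choice $D\asymp N$ uses $nN^2$ evaluations. On the other hand, no fixed power of $\log N$ suffices.

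\begin{remark}\label{rem:testing}
Suppose that $M_0=D$ and that the conditions of Theorem~\ref{thm:main}(a) hold with $\theta<1$. The lower bound $N^{-1/(2-\theta)-o(1)}$ then holds already for linear functionals of the mean embedding with unit norm. Also, for two-sample tests based on the two random feature embeddings, the smallest uniformly detectable $\MMD$ on the ball is $N^{-1/(4-2\theta)+o(1)}$.
\end{remark}

\section{Adaptivity with Score-based Random Features}\label{sec:adaptive}

\subsection{Selection in the worst case}

The pool size does not appear in the conclusions of Theorem~\ref{thm:main}. Hence kernel alignment, leverage scores, distribution variance and exhaustive search over subsets all fail to improve the exponent of unselected features on $\mathcal P$. This remains so when the pool as a whole is large enough to lose nothing.

The reason is geometric. A discrepancy of high order along one axis is visible only to frequencies with an unusually large component on that axis. Selection can find such a frequency for any one axis. When different bags vary along many different axes, however, every set of $D$ candidates misses nearly as many axes as a random set does.

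\subsection{The distribution variance score}

Selection does help when all bags vary in the same way. Let $\mathcal P_2$ be the class of laws that satisfy Assumptions~\ref{ass:bounded} and~\ref{ass:holder} and for which
\[
\PP=(1-\xi)\QQ_0+\xi\QQ_1 .
\]
Here $\QQ_0,\QQ_1$ are fixed unknown distributions, and $\xi\in[0,1]$ has an unknown law. This describes multi-instance data in which bags differ through their proportion of positive instances. The distribution variance score of \citet{wang}, based on the criterion in \citet{kachaiev}, is
\[
q_{\mathrm{DV}}(\eta)=\sum_{i=1}^n\Bigl(\widehat z_i(\eta)-\frac1n\sum_{j=1}^n\widehat z_j(\eta)\Bigr)^2 .
\]

\begin{theorem}\label{thm:pool}
Assume \eqref{eq:regime}, $n\ge N^{3/2}$ and $\log\log M_0/\log\log N\to\theta\in(0,1)$. For every budget $1\le D\le M_0$, the minimax risk on $\mathcal P_2$ of the procedures in Definition~\ref{def:procedure} is
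\[
N^{-\beta/(2-\theta)+o(1)}.
\]
It is attained by a histogram regression on the single candidate with the largest score $q_{\mathrm{DV}}$. With one unselected feature, that is $D=M_0=1$, the minimax risk on $\mathcal P_2$ is $N^{-o(1)}$.
\end{theorem}

On this class the benefit of selection is largest at the smallest budget, and the exponent depends on the pool only through $\log\log M_0$. Both features agree qualitatively with the pool-size experiments of \citet{wang}.

\section{Discussion and Conclusion}

For the Gaussian embedding kernel on a ball, one number describes the statistical price of a random feature embedding: the smoothness is divided by $2-\log\log D/\log\log N$. The same divisor governs both sampling levels. It cannot be reduced by a better learner, or in the worst case by selection from a pool.

The results have several limits. They identify exponents, and the factors $N^{o(1)}$ can be large at practical bag sizes. The lower bounds use a dimension that grows with $N$, although $d=N^{o(1)}$ suffices in every regime where a loss occurs. They concern frequencies drawn from the spectral measure of the kernel that defines the smoothness, so they do not apply to other sketches, such as that of \citet{phillips}. The upper bound is proved for local averaging, and we have not shown that ridge regression attains it. The exponent in the window $D\asymp L$, and the corresponding law for other embedding kernels, remain open.

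\appendix
\section{Technical Details}\label{app}

Sections~\ref{app:propagation}--\ref{app:upper} prove Theorem~\ref{thm:resolution} and the upper bound. Sections~\ref{app:hiding}--\ref{app:completion} prove the lower bounds, and Section~\ref{app:pool} proves Theorem~\ref{thm:pool}.

\subsection{Auxiliary results}

For functions of $\omegab$, we write $\|\cdot\|_q$ for the $L^q(\Lambda)$ norm. Polynomials may have complex coefficients. We use the following known results, in which all constants are absolute.

\begin{enumerate}
\item[(F1)] If a trigonometric polynomial of degree at most $K$ is bounded by $1$ on a subset of $[0,2\pi]$ of measure at least $\pi/4$, it is bounded by $C^K$ everywhere \citep{nazarov}.
\item[(F2)] If a univariate polynomial of degree at most $k$ is bounded by $1$ on $[-t,t]$, it is bounded by $(1+2|\tau|/t)^k$ at every real $\tau$. This follows from the extremal property of Chebyshev polynomials.
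\item[(F3)] If $\Lambda(G)\ge1/2$ and $q\ge1$, then $\|\mathrm{dist}(\cdot,G)\|_q\le\sqrt q$. This follows from Gaussian isoperimetry \citep{bogachev}.
\item[(F4)] For a polynomial $p$ of degree at most $K$ and $q\ge2$, hypercontractivity gives $\|p\|_q\le(q-1)^{K/2}\|p\|_2$ \citep{bogachev}.
\item[(F5)] For such a polynomial and $\alpha>0$, $\Lambda\{|p|\le\alpha\}\,\E_\Lambda|p|^{1/K}\le C\alpha^{1/K}$ \citep[Theorem 8, applied to $|p|^2$]{carbery}.
\item[(F6)] A sum of $q$ i.i.d.\ vectors in $\R^D$, each within distance $B$ of its mean, is within Wasserstein distance $\mathcal W_2\le5\sqrt D\,B(1+\log q)$ of the Gaussian with the same mean and covariance \citep{zhai}.
\item[(F7)] A sum of $q$ i.i.d.\ real variables with Fisher information $I$ has Fisher information at most $I/q$ \citep{stam}.
\end{enumerate}

The squared Hellinger distance $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ is jointly convex and subadditive over products, and $H^2/2\le\TV\le H$ \citep{tsybakov}. If a real variable $X$ has Fisher information $I$, then $H^2(X,X+u)\le Iu^2/4$.

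\subsection{Propagation of smallness}\label{app:propagation}

For distributions $\PP,\QQ$ on the ball, put $\nu=\PP-\QQ$ and
\[
F(\omegab)=\int e^{i\omegab^\top\xb}d\nu(\xb),\qquad
\varrho_K(\omegab)=\frac1{K!}\int|\omegab^\top\xb|^K\,d|\nu|(\xb).
\]
Then $\|F\|_2=\MMD(\PP,\QQ)$, and
\begin{equation}\label{eq:phase}
|z_\PP(\eta)-z_\QQ(\eta)|=\sqrt2\,|F(\omegab)|\,|\cos(b+\arg F(\omegab))| .
\end{equation}
Let $F_K$ be the Taylor polynomial of $F$ at the origin, of degree $K-1$. Then $|F-F_K|\le\varrho_K$, and Minkowski's inequality gives $\|\varrho_K\|_q\le2(eR\sqrt{q/K})^K$. In particular, if
\begin{equation}\label{eq:K}
\ell=\log(1/r),\qquad K=\lceil8\ell/\log\ell\rceil,
\end{equation}
then for fixed $C$ and $q\ge1$, as $r\to0$,
\begin{equation}\label{eq:remainder}
C^K=r^{o(1)},\qquad\|\varrho_K\|_q\le r^{4-o(1)} .
\end{equation}

The next lemma is the main analytic step. Its proof truncates $F$ twice, once along random circles and once along lines. Restricting a Gaussian polynomial to a random circle is a known device; see, for example, \citet{kane}.

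\begin{lemma}\label{lem:propagation}
Let $k,K\ge1$ be integers, $0<t\le\sqrt k$ and $u>0$. Suppose that
\[
\Lambda\{|F|>u\}\le e^{-2t^2}/64,\qquad\Lambda\{\varrho_K>u\}\le1/32 .
\]
Then
\[
\|F\|_2\le C^Ku\,(4\sqrt k/t)^k+4(4eR/\sqrt k)^k .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $F$ is small on entire balls around most points.}
Let $\omegab,\gb\sim\Lambda$ and $\varphi\sim\mathrm{Unif}[\pi/4,3\pi/4]$ be independent. Then $\omegab_\varphi=\omegab\cos\varphi+\gb\sin\varphi$ has law $\Lambda$. Let $G$ be the set of $\omegab$ for which
\[
\varrho_K(\omegab)\le u,\qquad
\Pr\{|F(\omegab_\varphi)|>u\mid\omegab\}\le\frac{e^{-2t^2}}{16},\qquad
\Pr\{\varrho_K(\omegab_\varphi)>u\mid\omegab\}\le\frac14 .
\]
Markov's inequality gives $\Lambda(G)\ge1-\frac1{32}-\frac14-\frac18>\frac12$.

Fix $\omegab\in G$ and any $\vb$ with $\|\vb\|\le t$. Adding $\vb$ to $\omegab_\varphi$ amounts to shifting $\gb$ by $\vb/\sin\varphi$. The likelihood ratio of this shift has second moment $\exp(\|\vb\|^2/\sin^2\varphi)\le e^{2t^2}$. By Cauchy--Schwarz,
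\[
\Pr\{|F(\omegab_\varphi+\vb)|>u\mid\omegab\}\le1/4 .
\]
By Fubini's theorem, we can therefore fix $\gb$ so that both $|F(\omegab_\varphi+\vb)|\le u$ and $\varrho_K(\omegab_\varphi)\le u$ hold on a set of angles of measure at least $\pi/4$. The function
\[
\Theta(\varphi)=\int\sum_{j<K}\frac{(i\omegab_\varphi^\top\xb)^j}{j!}\,e^{i\vb^\top\xb}\,d\nu(\xb)
\]
is a trigonometric polynomial of degree less than $K$. For every real $\varphi$, it satisfies $|\Theta(\varphi)-F(\omegab_\varphi+\vb)|\le\varrho_K(\omegab_\varphi)$. Hence $|\Theta|\le2u$ on that set of angles, and (F1) gives $|\Theta(0)|\le C^Ku$. Since $\omegab_0=\omegab$ and $\varrho_K(\omegab)\le u$, we conclude that
\begin{equation}\label{eq:ball}
\sup_{\|\vb\|\le t}|F(\omegab+\vb)|\le C^Ku\qquad(\omegab\in G).
\end{equation}
By continuity, this also holds on the closure of $G$.

\emph{Step 2: growth along lines.}
Write an arbitrary frequency as $\omegab+\tau\eb$, where $\omegab$ is a nearest point of the closure of $G$, $\tau\ge0$ and $\|\eb\|=1$. The $k$th derivative of $s\mapsto F(\omegab+s\eb)$ is bounded by $2R^k$. So its Taylor polynomial of degree $k-1$ at zero has error at most $2(R|s|)^k/k!$. By \eqref{eq:ball}, this polynomial is bounded by $C^Ku+2(Rt)^k/k!$ on $[-t,t]$. Applying (F2) and adding the Taylor error at $\tau$ gives
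\[
|F(\omegab+\tau\eb)|\le\bigl\{C^Ku+4(eRt/k)^k\bigr\}(1+2\tau/t)^k .
\]
Here $\tau$ is the distance to $G$. By (F3), the $L^2(\Lambda)$ norm of the last factor is at most $(1+2\sqrt{2k}/t)^k\le(4\sqrt k/t)^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:resolution}}

Take $K$ from \eqref{eq:K}, and set
\[
t=\ell^{\theta/2},\qquad k=\lceil(2+\eps)\ell/\log\ell\rceil,\qquad u=r^{2-\theta+\eps}\ge r^3 .
\]
For small $r$ we have $t\le\sqrt k$, and \eqref{eq:remainder} gives $\Lambda\{\varrho_K>u\}\le1/32$. Moreover,
\[
k^{-k/2}=r^{1+\eps/2+o(1)},\qquad(\sqrt k/t)^k=r^{-(1-\theta)(1+\eps/2)+o(1)} .
\]
If $\Lambda\{|F|>u\}\le e^{-2t^2}/64$, Lemma~\ref{lem:propagation} would give $\|F\|_2\le r^{1+\eps/2-o(1)}<r$, a contradiction. Therefore
\begin{equation}\label{eq:Ftail}
\Lambda\{|F|>r^{2-\theta+\eps}\}>\exp(-2\ell^\theta)/64 .
\end{equation}
Given $\omegab$, the factor $\sqrt2|\cos(b+\arg F)|$ in \eqref{eq:phase} is at least $1$ with probability $1/2$. This proves \eqref{eq:tail}.

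For \eqref{eq:smallball}, put $u_1=r^{2+\eps/3}$ and $u_2=r^{2+2\eps/3}$. By \eqref{eq:remainder}, $\Lambda\{|F-F_K|>u_2\}\le r^{1-o(1)}$. Combining this with \eqref{eq:Ftail}, applied with parameters $(0,\eps/3)$, gives $\Lambda\{|F_K|\ge u_1/2\}\ge c$. Hence $\E_\Lambda|F_K|^{1/K}\ge c\,u_1^{1/K}$. By (F5),
\[
\Lambda\{|F|\le u_2\}\le\Lambda\{|F_K|\le2u_2\}+r^{1-o(1)}
\le C(u_2/u_1)^{1/K}+r^{1-o(1)}=\ell^{-\eps/24+o(1)} .
\]
Finally, $\sqrt2|\cos(b+\arg F)|\le r^{\eps/3}$ has conditional probability at most $r^{\eps/3}$. This proves \eqref{eq:smallball}. None of the $o(1)$ terms depends on $d$, $\PP$ or $\QQ$.\qed

\subsection{The upper bound}\label{app:upper}

\begin{lemma}\label{lem:pair}
Assume the conditions of Theorem~\ref{thm:main}(a) with $\theta<1$, and put $\gamma=2-\theta$. Fix a sufficiently small $\eps>0$, and let $\log(1/r)\asymp\log N$. For any pair $\PP,\QQ$ on the ball, the following hold outside an event of negligible probability:
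\begin{align*}
\MMD(\PP,\QQ)\ge r&\ \Longrightarrow\ \max_{s\le D}|z_\PP(\eta_s)-z_\QQ(\eta_s)|\ge r^{\gamma+\eps},\\
\MMD(\PP,\QQ)\le r^{\gamma+3\eps}&\ \Longrightarrow\ \max_{s\le D}|z_\PP(\eta_s)-z_\QQ(\eta_s)|\le r^{\gamma+2\eps}.
\end{align*}
\end{lemma}

\begin{proof}
If $\theta=0$, then by \eqref{eq:smallball} the first implication fails with probability at most $\ell^{-\eps D/25}$. This is negligible because $D/L\to\infty$. If $\theta>0$, apply \eqref{eq:tail} with parameters $(\theta-\eps/2,\eps/2)$. The failure probability is at most $\exp\{-2^{-7}D\exp(-2\ell^{\theta-\eps/2})\}$. This is negligible because $\log D=\ell^{\theta+o(1)}$.

For the second implication, take $K$ from \eqref{eq:K}. For each fixed $q\ge2$, (F4) and \eqref{eq:remainder} give
\[
\|F\|_q\le(q-1)^{K/2}(\|F\|_2+\|\varrho_K\|_2)+\|\varrho_K\|_q\le r^{\gamma+3\eps-o(1)} .
\]
By Markov's inequality, the failure probability is at most $Dr^{q\eps-o(1)}$. Here $D=N^{o(1)}$ and $q$ is arbitrary.
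\end{proof}

We now bound the risk of \eqref{eq:estimator}. Suppose first that $\theta<1$, and choose
\[
r=\max\{n^{-1/(2\beta+\gamma m)},\,N^{-1/(2\gamma+8\eps)}\},\qquad
h=r^{\gamma+2\eps},\qquad\delta=r^{\gamma+3\eps}.
\]
Then $Nh^2$ grows polynomially. By Hoeffding's inequality, all $(n+1)D$ empirical feature averages are within $h/2$ of their population values, outside an event of negligible probability. The features are independent of the latent distributions, so Lemma~\ref{lem:pair} applies to each of the $n$ pairs $(\PP_0,\PP_i)$. On the intersection of these events, for large $N$, the weights have two properties.
\begin{itemize}
\item If $\MMD(\PP_i,\PP_0)\le\delta$, the two embeddings are within $2h$, so $w_i\ge e^{-2}$.
\item If $\MMD(\PP_i,\PP_0)\ge r$, their distance is at least $r^{\gamma+\eps}/\sqrt D-h\ge h\log N$, so $w_i\le1/n$.
\end{itemize}

Put $\bar w=\sum_iw_i$. Given the latent distributions, the bags and the features, the responses are independent with means $f_\rho(\PP_i)$. The conditional bias of $\widehat y$ is thus at most $r^\beta+3/(1+\bar w)$ in absolute value, and its conditional variance is at most $1/(1+\bar w)$.

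Take the partition of Assumption~\ref{ass:dimension} at scale $\delta$, and let $B$ be the number of training distributions in the cell of $\PP_0$. On the same event, $1+\bar w\ge e^{-2}(1+B)$. Given that $\PP_0$ lies in a cell of probability $p$, the expectation of $1/(1+B)$ is at most $1/(np)$. Hence $\E[1/(1+B)]\le A\delta^{-m}/n$. The loss never exceeds $4$, so the exceptional events contribute a negligible amount, and
\[
\E\{\widehat y-f_\rho(\PP_0)\}^2\le C\bigl(r^{2\beta}+\delta^{-m}/n\bigr)\le Cr^{2\beta-3\eps m}\le\psi_\gamma N^{O(\eps)} .
\]
Letting $\eps\to0$ sufficiently slowly gives the bound $\psi_{2-\theta}N^{o(1)}$.

If $\log D\ge(\log N)^{1-o(1)}$, apply this result to the first $\lfloor\exp\{(\log N)^{\theta'}\}\rfloor$ features and let $\theta'\uparrow1$ sufficiently slowly. This gives $\psi_1N^{o(1)}$.

\subsection{What a bag embedding reveals}\label{app:hiding}

Small differences between feature means do not by themselves prove a lower bound. For instance, an exact average of features of discrete instances can reveal the whole bag. We prevent this by adding a continuous background to every distribution, after which only two moments of the features matter. Using a Wasserstein central limit theorem to obtain indistinguishability follows \citet{valiant}. Matching moments of Fourier features also appears in \citet{choi}.

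In this subsection $D\le N$. Put $a=\min\{R,1\}/2$, and work in $\R^J\times\R^{d_0}$, where $J$ will be chosen later and
\[
d_0=\lceil D^2\log(2M_0)\log^2N\rceil .
\]
Let $\WW$ be the law $\mathcal N(0,a^2\Ib_{d_0}/d_0)$ on the last $d_0$ coordinates, conditioned on $\|\xb\|\le2a$. The conditioning removes probability at most $e^{-d_0/2}$.

Let $\omegab_s'$ denote the last $d_0$ coordinates of $\omegab_s$. Call the pool \emph{regular} if, for every $S$ of size $D$,
\[
\mathbf G_S=\bigl(\omegab_s'^\top\omegab_{s'}'/d_0\bigr)_{s,s'\in S}\succeq\Ib_D/2 .
\]
By Bernstein's inequality, each entry differs from that of the identity by more than $1/(2D)$ with probability at most $2e^{-cd_0/D^2}$. A union bound over the $M_0^2$ entries shows that the pool is regular outside an event of negligible probability.

Fix a regular pool and a set $S$. Write $\Phi(\xb)=(\cos(\omegab_s^\top\xb+b_s))_{s\in S}$, and let $\mathsf L_q(\PP)$ be the law of a sum of $q$ independent copies of $\Phi(\xb)$ with $\xb\sim\PP$. The embedding of a bag from $\PP$ is a fixed multiple of a draw from $\mathsf L_N(\PP)$.

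\begin{lemma}\label{lem:smooth}
If $V\sim\mathsf L_q(\WW)$ and $\ub\in\R^D$, then
\[
H^2(V,V+\ub)\le C\bigl(\|\ub\|^2/q+De^{-cq}+qe^{-d_0/2}\bigr).
\]
Moreover, $\mathrm{Cov}_\WW(\Phi)\succeq c\Ib_D$ for large $N$.
\end{lemma}

\begin{proof}
Replace $\WW$ by the unconditioned Gaussian. This changes the law of $V$ by at most $qe^{-d_0/2}$ in total variation, and the covariance by $O(De^{-d_0/2})=o(1)$ in operator norm.

The vector $(\omegab_s^\top\xb)_{s\in S}$ now has law $\mathcal N(0,a^2\mathbf G_S)$. By regularity, it can be represented as the sum of a $\mathcal N(0,a^2\Ib_D/2)$ vector and an independent Gaussian vector. Condition on the latter. The coordinates of $\Phi$ become independent. Each angle has density bounded below modulo $2\pi$, so each coordinate has density at least some $c_1>0$ on $[-1,1]$. This proves the covariance bound.

It also lets us generate each coordinate, with probability $c_1$, from the density $\cos^2(\pi x/2)$ on $[-1,1]$. That density has Fisher information $\pi^2$. Condition further on which of the $qD$ scalar terms in $V$ are generated in this way, and on the values of all other terms. Outside an event of probability $De^{-cq}$, each coordinate of $V$ contains at least $c_1q/2$ such terms. By (F7), the coordinates are then conditionally independent with Fisher information at most $C/q$. The conditional squared Hellinger distance is at most $C\|\ub\|^2/q$, and convexity completes the proof.
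\end{proof}

\begin{lemma}\label{lem:moments}
Let $\PP,\PP'\ge\frac34\WW$ as measures. Suppose that their means of $\Phi$ differ entrywise by at most $\alpha_1$, and their means of $\Phi\Phi^\top$ by at most $\alpha_2$. Then, for large $N$,
\[
H^2\bigl(\mathsf L_N(\PP),\mathsf L_N(\PP')\bigr)\le CD^2\bigl(N\alpha_1^2+\alpha_2^2+N^{-1}\log^2N\bigr).
\]
\end{lemma}

\begin{proof}
Write $\PP=\frac12\WW+\frac12\widetilde\PP$, where $\widetilde\PP\ge\frac12\WW$, and do the same for $\PP'$. Condition on the number $q$ of instances drawn from the second component. It has the same binomial law in both cases, and $q\le3N/4$ outside an event of probability $e^{-cN}$.

The two sums are $V+U$ and $V+U'$, where $V\sim\mathsf L_{N-q}(\WW)$ is independent of $U\sim\mathsf L_q(\widetilde\PP)$ and $U'\sim\mathsf L_q(\widetilde\PP')$. Couple $U$ and $U'$ optimally and condition on them. Lemma~\ref{lem:smooth} and convexity give
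\[
H^2(V+U,V+U')\le C\{\mathcal W_2(U,U')^2+1\}/N .
\]
By (F6), each of $U,U'$ is within $10D(1+\log N)$ of its matching Gaussian. Let $\Sigma,\Sigma'$ be the covariances of $\Phi$ under $\widetilde\PP,\widetilde\PP'$. Both dominate $\frac12\mathrm{Cov}_\WW(\Phi)\succeq c\Ib_D$, so
\[
\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F\le C\|\Sigma-\Sigma'\|_F\le CD(\alpha_1+\alpha_2).
\]
Generating the two Gaussians from the same standard normal vector bounds their squared Wasserstein distance by $4N^2D\alpha_1^2+CND^2(\alpha_1+\alpha_2)^2$. The triangle inequality for $\mathcal W_2$ and averaging over $q$ finish the proof.
\end{proof}

\subsection{The lower bound for every selection rule}\label{app:lower}

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:regime} and $D=N^{o(1)}$. Fix $\gamma>1$, and put
\[
t=(\log N)^{1-\gamma/2},\qquad p=\Pr\{|\mathcal N(0,1)|\le t\}^D .
\]
If $p=N^{-o(1)}$, then $\Risk(D,M_0)\ge\psi_\gamma N^{-o(1)}$.
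\end{proposition}

\begin{proof}
\emph{Step 1: every subset misses many axes.}
Say that $S$ \emph{misses} the axis $j\le J$ if $|\omega_{s,j}|\le t$ for all $s\in S$. Choose
\[
J=\lceil8D\log(4M_0)/p\rceil=N^{o(1)} .
\]
For a fixed $S$, the number of missed axes is binomial with parameters $J$ and $p$. It is below $pJ/2$ with probability at most $e^{-pJ/8}\le(4M_0)^{-D}$. There are at most $M_0^D$ subsets. Hence, with probability at least $1/2$, the pool is regular and every $S$ misses at least $pJ/2$ axes. Call such a pool \emph{good}.

\emph{Step 2: a discrepancy that is hidden on a missed axis.}
Let $r$ satisfy $\log(1/r)\asymp\log N$; it is specified in Steps 3 and 4. Put $k=\lceil2\log(1/r)/\log\log N\rceil$. We use the standard finite-difference construction. For independent uniform signs $\chi_1,\dots,\chi_k$, let $\QQ_\pm$ be the law of $a(\chi_1+\dots+\chi_k)/k$ given $\chi_1\cdots\chi_k=\pm1$. The characteristic functions $\phi_\pm$ of these laws satisfy
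\begin{equation}\label{eq:sine}
\phi_+(w)-\phi_-(w)=2\{i\sin(aw/k)\}^k .
\end{equation}
Let $\QQ_\pm^j$ be the copies of $\QQ_\pm$ on axis $j$. Restricting the Gaussian integral to $\sqrt k\le w\le\sqrt k+1$ gives $\MMD(\QQ_+^j,\QQ_-^j)\ge(c/\sqrt k)^k$. For $j\ne j'$, the two frequency coordinates are independent, so
\[
\MMD(\QQ_+^j,\QQ_-^{j'})^2=\mathrm{Var}\,\phi_++\mathrm{Var}\,\phi_-+|\E\phi_+-\E\phi_-|^2\ge\tfrac12\E|\phi_+-\phi_-|^2 .
\]
Consequently, for all $j,j'$,
\begin{equation}\label{eq:separation}
\MMD(\QQ_+^j,\QQ_-^{j'})\ge r_1:=(c/\sqrt k)^k=rN^{o(1)} .
\end{equation}
Suppose that $S$ misses $j$. On that axis, the entries of $\Phi$ and $\Phi\Phi^\top$ are averages of cosines with frequencies at most $2t$. By \eqref{eq:sine} and $a\le1/2$, their means under $\QQ_+^j$ and $\QQ_-^j$ differ by at most
\begin{equation}\label{eq:alpha}
\alpha:=2(t/k)^k=r^\gamma N^{o(1)} .
\end{equation}
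Finally, set
\[
\kappa=\tfrac18(2J)^{-1/m}=N^{-o(1)},\qquad\Delta=\tfrac12(\kappa r_1/2)^\beta=r^\beta N^{o(1)} .
\]
Below, $\eps>0$ is fixed and sufficiently small. We use that $\MMD\le2$ for all pairs of distributions.

\emph{Step 3: the bag-size term.}
Take $r=N^{-1/(2\gamma)-\eps}$. Draw an axis $j$ and a sign $\sigma$ uniformly, and let
\[
\PP=\PP_{j,\sigma}=(1-\kappa)\WW+\kappa\QQ_\sigma^j,\qquad y=\sigma\Delta .
\]
There are $2J\le(2\kappa)^{-m}$ distributions, forming a set of diameter at most $2\kappa$. This verifies Assumption~\ref{ass:dimension}, and \eqref{eq:separation} verifies Assumption~\ref{ass:holder}.

Condition on a good pool, the training data and the randomness of the procedure, so that $S$ is fixed. If $S$ misses $j$, Lemma~\ref{lem:moments} and \eqref{eq:alpha} give
\[
H^2\bigl(\mathsf L_N(\PP_{j,+}),\mathsf L_N(\PP_{j,-})\bigr)\le N^{o(1)}(Nr^{2\gamma}+N^{-1})=o(1).
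\]
On such an axis, the prediction has the wrong sign with probability at least $1/2-o(1)$, counting zero as positive. A wrong sign costs at least $\Delta^2$. The risk is therefore at least $cp\Delta^2=N^{-\beta/\gamma-2\beta\eps-o(1)}$.

\emph{Step 4: a construction for the number of bags.}
In view of Step 3, we may assume that $n^{-2\beta/(2\beta+\gamma m)}\ge N^{-\beta/\gamma}$. Take
\[
r=n^{-1/(2\beta+\gamma m)}N^{-\eps},\qquad h=r^\gamma N^\eps,\qquad T=\lfloor(2h)^{-m}\rfloor .
\]
Since $\gamma>1\ge\beta$ and $\eps$ is small, both $T$ and $r/h$ grow polynomially in $N$, and
\begin{equation}\label{eq:parameters}
h\le\kappa r_1/4,\qquad h^2+N^{-1}\le2r^{2\beta},\qquad(n/T)\,r^{2\beta}\le CN^{-2\beta\eps}.
\end{equation}

Assign to the sites $v=1,\dots,T$ axes $j(v)\le J$, as evenly as possible. Independently for each site, draw a uniform sign $\sigma_v$ and a \emph{mask} $\WW_v$. The mask is the empirical measure of $q_0=\lceil\log^2N\rceil$ independent draws from $\WW$. Put
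\[
\PP^{(v)}=(1-\kappa-h)\WW+\kappa\QQ_{\sigma_v}^{j(v)}+h\WW_v .
\]
Under $\rho$, a site $v$ is drawn uniformly, $\PP=\PP^{(v)}$, and $y\in\{-1,1\}$ has mean $\sigma_v\Delta$.

Every realization of this random $\rho$ lies in $\mathcal P$. Indeed, sites with opposite signs are at distance at least $\kappa r_1-2h\ge\kappa r_1/2$, which gives Assumption~\ref{ass:holder}. For Assumption~\ref{ass:dimension}, use one cell if $\delta\ge4\kappa$. If $2h\le\delta<4\kappa$, use the at most $2J\le(4\kappa)^{-m}$ groups with a common axis and sign. If $\delta<2h$, use singletons. It therefore suffices to bound the risk averaged over the signs and masks, which are independent of the pool.

\emph{Step 5: a fixed subset does not reveal the signs.}
Draw one auxiliary test bag from each $\PP^{(v)}$. Condition on a good pool and on the site of every training bag, and let $n_v$ be the number of training bags at site $v$. Fix any $S$. Call $v$ \emph{hard} if $S$ misses $j(v)$ and $n_v\le8n/(pT)$. At least $pT/4$ sites meet the first condition, and at most $pT/8$ violate the second. So at least $pT/8$ sites are hard.

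Let $O_v$ consist of the $n_v$ responses at site $v$ and the $S$-embeddings of its $n_v+1$ bags. We claim that, uniformly over hard sites, the laws of $O_v$ given $\sigma_v=1$ and given $\sigma_v=-1$ are at total variation distance $o(1)$.

The mean of $\Phi$ under $\PP^{(v)}$ is
\[
(1-\kappa-h)\E_\WW\Phi+\kappa\,\E_{\QQ_{\sigma_v}^{j(v)}}\Phi+(h/q_0)V,\qquad V\sim\mathsf L_{q_0}(\WW),
\]
where $V$ is determined by the mask. By \eqref{eq:alpha}, changing the sign has the same effect as shifting $V$ by a vector of norm at most $q_0\sqrt D\,\alpha/h=N^{-\eps+o(1)}$. By Lemma~\ref{lem:smooth}, such a shift changes the law of $V$ by $o(1)$ in total variation. We can therefore couple the masks under the two signs so that, with probability $1-o(1)$, the two means of $\Phi$ are \emph{equal}.

For such a pair of masks, Lemma~\ref{lem:moments} applies with $\alpha_1=0$ and $\alpha_2=\alpha+2h\le3h$. The two laws of a response have $H^2\le C\Delta^2$. Given the sign and the mask, the components of $O_v$ are independent. The squared Hellinger distance between the two conditional laws of $O_v$ is thus at most
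\[
N^{o(1)}(1+n/T)(r^{2\beta}+h^2+N^{-1}),
\]
which is $o(1)$ by \eqref{eq:parameters}. Averaging over the coupling proves the claim.

\emph{Step 6: all subsets at once.}
Condition also on the randomness of the procedure. For a fixed $S$, apply its prediction rule with that $S$ to each of the $T$ auxiliary test bags. Let $Z_S$ be the number of predictions with the wrong sign. These predictions are functions of $O_1,\dots,O_T$, and the pairs $(\sigma_v,O_v)$ are independent across sites.

Let $e_v$ be the smaller of the two posterior probabilities of $\sigma_v$ given $O_v$. By Step 5, $\E e_v\ge1/4$ at hard sites. Given $O_1,\dots,O_T$, the errors are independent, and the one at site $v$ has probability at least $e_v$. Hence
\[
\E e^{-Z_S}\le\prod_v\E(1-e_v/2)\le e^{-pT/64},
\qquad
\Pr\{Z_S\le pT/128\}\le e^{-pT/128}.
\]
Now $pT$ grows polynomially, while $D\log M_0\le N^{o(1)}$. A union bound gives $\min_SZ_S>pT/128$ with probability $1-o(1)$. In particular, this holds for the subset that the procedure selects, however it is selected.

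The risk equals the expected average loss over the $T$ auxiliary test bags. It is therefore at least
\[
cp\Delta^2=n^{-2\beta/(2\beta+\gamma m)}N^{-2\beta\eps-o(1)} .
\]
Since $\eps$ was arbitrary, this and Step 3 prove the proposition.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and its consequences}\label{app:completion}

We first give the lower bound $c\psi_1$ for unrestricted learners, by standard arguments \citep{tsybakov}. Let $\eb_v$ denote the coordinate vectors. The two distributions on $\{0,a\eb_1\}$ that put mass $1/2\pm c/\sqrt N$ at the origin have discrepancy of order $N^{-1/2}$. For small $c$, their $N$-fold products are within $1/2$ in total variation. Giving them equal probability and responses $\pm c'N^{-\beta/2}$, with $c'$ small, yields a law in $\mathcal P$ on which every learner has risk at least of order $N^{-\beta}$.

Next, put $h=n^{-1/(2\beta+m)}$ and $T=\lfloor(2h)^{-m}\rfloor$. For $v\le T$, consider the distribution with mass $h$ at $a\eb_v$ and mass $1-h$ at the origin. The mutual discrepancies lie in $[ch,2h]$. Give these distributions equal probability, and responses in $\{-1,1\}$ with means $\pm c'h^\beta$. For small $c'$, all these laws lie in $\mathcal P$. Flipping one sign changes the law of the data by a Kullback--Leibler divergence of at most $Cc'^2nh^{2\beta}/T\le1/2$. Assouad's lemma gives a risk at least of order $h^{2\beta}$.

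Together with Section~\ref{app:upper}, this proves (c), and (a) for $\theta=1$.

For (a) with $\theta<1$, take any $\gamma\in(1,2-\theta)$. Then $t^2=(\log N)^{2-\gamma}\gg\log D$, so $p\to1$. Apply Proposition~\ref{prop:lower} and let $\gamma\uparrow2-\theta$. The matching upper bound is in Section~\ref{app:upper}.

For (b), take any $\gamma>2$. Then $p\ge(ct)^D=\exp\{-O(D\log\log N)\}=N^{-o(1)}$. Proposition~\ref{prop:lower} gives $\Risk\ge N^{-\beta/\gamma-o(1)}$ for every such $\gamma$, while $\Risk\le1$ trivially. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:noloss}]
Sufficiency follows from Section~\ref{app:upper} and Theorem~\ref{thm:main}(c). If the condition fails, then $\log D\le(\log N)^\theta$ along a subsequence, for some $\theta\in(0,1)$. Along that subsequence, Proposition~\ref{prop:lower} applies with any $\gamma\in(1,2-\theta)$. Under \eqref{eq:regime}, $\psi_\gamma/\psi_1$ grows polynomially.
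\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:testing}]
Use Step 3 of Proposition~\ref{prop:lower} with $J=1$ and $\gamma\in(1,2-\theta)$. With probability $1-o(1)$, the pool is regular and misses the one axis. The two distributions then have asymptotically indistinguishable embeddings, although their discrepancy is at least $N^{-1/(2\gamma)-\eps-o(1)}$. A linear functional of unit norm takes values on them that differ by this discrepancy. This gives both lower bounds.

For the upper bound in testing, reject when some feature average differs between the two samples by more than $N^{-1/2}\log N$. Hoeffding's inequality and Lemma~\ref{lem:pair} make both error probabilities negligible at separation $N^{-1/(4-2\theta)+\eps}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

\emph{Lower bounds.}
Use Step 3 of Proposition~\ref{prop:lower} with $J=1$, which gives a law in $\mathcal P_2$. Reveal the test averages of all $M_0$ candidates, so that $D$ is replaced by $M_0$. Regularity and missing the axis depend on different frequency coordinates, so they hold together with probability $p(1-o(1))$. The risk is therefore at least $pN^{-\beta/\gamma-2\beta\eps-o(1)}$. For the stated pool size, $p\to1$ whenever $1<\gamma<2-\theta$. For $M_0=1$, we have $p=N^{-o(1)}$ for every $\gamma>1$. Both lower bounds follow.

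\emph{Upper bound.}
Put $\gamma=2-\theta$ and $\zeta=N^{-1/2}\log N$, and divide $[-\sqrt2,\sqrt2]$ into bins of width $\zeta$. Given a candidate $\eta$, predict by the average response of the training bags whose value $\widehat z_i(\eta)$ lies in the same bin as $\widehat z_0(\eta)$. Predict zero if there is no such bag. Let $\widehat\eta$ maximize $q_{\mathrm{DV}}$.

Given the pool and the training data, the risk of this rule is the sum of the approximation error
\[
\mathcal A(\eta)=\E\,\mathrm{Var}\{f_\rho(\PP_0)\mid\text{bin of }\widehat z_0(\eta)\}
\]
and the error in estimating the bin means. For a fixed $\eta$, each bin contributes at most $C/n$ to the expectation of the latter. Summing over the entire pool bounds the expected estimation error at $\widehat\eta$ by $CM_0/(n\zeta)\le N^{-1+o(1)}$.

It remains to bound $\mathcal A(\widehat\eta)$. Let $M=\MMD(\QQ_0,\QQ_1)$ and $g(\eta)=|z_{\QQ_1}(\eta)-z_{\QQ_0}(\eta)|$. Let $g_*$ be the maximum of $g$ over the pool, and let $s_\xi$ be the standard deviation of $\xi$. Assumption~\ref{ass:holder} and Jensen's inequality give $\mathcal A(\eta)\le\mathrm{Var}f_\rho\le C(Ms_\xi)^{2\beta}$. Next, draw a bin according to its probability, and two conditionally independent bags in it. Each bag marginally has the law of the test bag. By Hoeffding's inequality, their proportions satisfy $|\xi-\xi'|g(\eta)\le3\zeta$ outside an event of negligible probability. Hence, up to a negligible term,
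\begin{equation}\label{eq:approx}
\mathcal A(\widehat\eta)\le C(Mw)^{2\beta},\qquad w=\min\{s_\xi,\zeta/g(\widehat\eta)\}\le1 .
\end{equation}
We may therefore assume that $s_\xi>0$ and $M\ge N^{-1/2}$.

Outside an event of negligible probability, three facts hold. First, $|\widehat z_i(\eta)-z_{\PP_i}(\eta)|\le\zeta$ for all training bags and all candidates. Second, the empirical standard deviation of $\xi_1,\dots,\xi_n$ is within $\zeta$ of $s_\xi$. This follows from Bernstein's inequality applied to $\xi$ and $(\xi-\E\xi)^2$, since $n\ge N^{3/2}$. Third, Lemma~\ref{lem:pair}, applied to the whole pool with $r=\min\{M,N^{-\eps}\}$, gives $g_*\ge M^\gamma N^{-3\eps}$.

The map $\xi\mapsto z_\PP(\eta)$ is affine, and its slope has modulus $g(\eta)\le2\sqrt2$. By the first two facts, $\sqrt{q_{\mathrm{DV}}(\eta)/n}$ is within $4\zeta$ of $s_\xi g(\eta)$ for every candidate. Since $\widehat\eta$ maximizes the score,
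\[
s_\xi g_*\le s_\xi g(\widehat\eta)+8\zeta .
\]
Multiplying by $w/s_\xi\le1$ gives $wg_*\le9\zeta$. By the third fact,
\[
(Mw)^\gamma\le wM^\gamma\le9\zeta N^{3\eps}.
\]
Substituting into \eqref{eq:approx} and letting $\eps\to0$ gives the risk bound $N^{-\beta/\gamma+o(1)}$.\qed

\end{document}
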